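\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cc}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ple}{\trianglelefteq}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Polylogarithmic dependence on the rank for online convex optimization over homogeneous cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cone is symmetric when it is both homogeneous and self-dual. Canyakmaz, Lin, Piliouras and Varvitsiotis proved that online optimization over the trace-one slice of a symmetric cone of rank $r$ has regret $O(\sqrt{T\log r})$, whatever the dimension. We show that a guarantee of this kind follows from homogeneity alone. For every compact slice of every homogeneous cone of rank $r$ we give a deterministic algorithm with regret $O(\sqrt{T}\log^{7/2}r)$, again independent of the dimension. This is optimal up to the power of the logarithm, and its dependence on the rank is exponentially better than that of the $O(\sqrt{rT})$ bound given by existing methods. The result does not follow by embedding in a symmetric cone, which can require rank $2^{r-1}$. It also has no analogue for cones that are only self-dual, where the regret can grow like the square root of the dimension. Since the Golden--Thompson argument is unavailable, the algorithm is not built on an exponential map. It multiplies the losses by a cascade of contractions from the triangular algebra of the cone.
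\end{abstract}

\section{Introduction}
In online convex optimization \cite{zinkevich,cbl}, a learner picks points $p_1,\dots,p_T$ from a convex set $\U$ and sees the $t$-th loss function only after picking $p_t$. Linearizing reduces the problem to linear losses $m_t$, for which the \emph{regret} is
\[
\sum_{t=1}^T\la m_t,p_t\ra-\min_{u\in\U}\sum_{t=1}^T\la m_t,u\ra .
\]
When the losses take values in $[-1,1]$ on $\U$, the optimal regret grows like $\sqrt T$, with a constant that depends on $\U$. For the cube this constant is polynomial in the dimension. Sets for which it is only logarithmic are special, and they account for many of the algorithmic uses of online learning.

The basic examples are the simplex, with the Multiplicative Weights Update (MWU) \cite{ahk}, and the set of density matrices, with its matrix version (MMWU) \cite{trw,ak}. Canyakmaz, Lin, Piliouras and Varvitsiotis \cite{clpv} placed these two sets and the Euclidean ball in a single family, the trace-one slices of symmetric cones. Their Symmetric-Cone Multiplicative Weights Update
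\begin{equation}\tag{SCMWU}
p_{t+1}=\frac{\mathbf{exp}(-\eta\sum_{i\le t}m_i)}{\tr\,\mathbf{exp}(-\eta\sum_{i\le t}m_i)}
\end{equation}
has regret $2\sqrt{T\ln r}$, where $r$ is the rank of the cone. The dimension does not appear at all. The method has since been used for symmetric-cone programming \cite{zvtl} and for games \cite{bllv}.

Two axioms define a symmetric cone: it is \emph{homogeneous}, meaning that its linear automorphisms act transitively on its interior, and it is \emph{self-dual}. The analysis in \cite{clpv} needs both, because it takes place in a Euclidean Jordan algebra and uses the Golden--Thompson inequality. It therefore leaves open which axiom is responsible for the regret bound.

Homogeneous cones form a much larger class than symmetric ones, containing continuous families of non-isomorphic cones \cite{vinberg}. They appear in sparse semidefinite optimization \cite{tv} and as covariance models in statistics \cite{aw}. Each has a rank $r$, which equals its optimal barrier parameter \cite{gt}, so the iteration bound of interior-point methods carries over from symmetric to homogeneous cones unchanged. The tools of online learning give much less. Gradient descent \cite{zinkevich} has regret $O(\sqrt{rT})$, and regularizing with the barrier \cite{ahr} gives $O(\sqrt{rT\log T})$. One can also represent the dual cone by $N\times N$ positive semidefinite matrices \cite{chua,faybusovich,ishi} and run MMWU. This gives $2\sqrt{T\ln N}$, but $N$ is not bounded by any function of $r$. We know of no earlier dimension-free bound that is better than $\sqrt{rT}$.

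\medskip
{\bf This work: Online convex optimization over homogeneous cones.} Let $\cc$ be a homogeneous cone, let $e$ be any interior point of the dual cone $\cc^*$, and put $\U=\{p\in\cc:\la e,p\ra=1\}$. A linear loss $m$ takes values in $[-1,1]$ on $\U$ exactly when $e\pm m\in\cc^*$. We study the following problem.

\begin{mdframed}
{\bf Online Homogeneous-Cone Optimization (OHCO)}\\[1mm]
For $t=1,\dots,T$:\\
\hspace*{1em} The learner plays $p_t\in\U$.\\
\hspace*{1em} The adversary reveals $m_t$ with $e\pm m_t\in\cc^*$, and the learner pays $\la m_t,p_t\ra$.
\end{mdframed}

We prove that the optimal regret of OHCO is $\sqrt T$ times a polylogarithmic function of the rank, for every homogeneous cone. For self-dual cones we show that no such bound holds.

The proof treats the losses as triangular matrices and splits each of them in two by multiplying it with a \emph{filter} computed from the past. The first parts add up to a matrix of small operator norm, for every loss sequence. The second parts carry only half of the Euclidean energy, up to linear terms that the learner can bet on. After $\log_2 r$ such splittings the remaining energy is small enough for a Euclidean bound.

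Several ingredients have precedents. Splitting a noncommutative martingale into a bounded part and a small part goes back to Cuculescu \cite{cuculescu}, whose construction needs a trace and spectral projections. Our filters are modeled on the analytic cut-offs used for Hardy spaces and finite subdiagonal algebras \cite{bourgain,randri}. The dyadic organization of time is that of the Rademacher--Menshov theorem. The passage between pathwise inequalities and regret bounds follows Rakhlin and Sridharan \cite{rs}, and the final step that keeps the iterates in $\U$ is due to Cutkosky and Orabona \cite{co}. The new points are a Pythagorean inequality for filters that needs no trace (Lemma \ref{lem:pyth}), the cascade built from it (Lemma \ref{lem:layer}), and the removal of all logarithms of $T$ (Lemma \ref{lem:epochs}).

\medskip
{\bf Paper organization.} Section \ref{sec:prelim} recalls the matrix model of a homogeneous cone. Section \ref{sec:ohco} states the algorithm and the main theorem. Section \ref{sec:filters} constructs the filters, and Section \ref{sec:regret} proves the regret bound. Section \ref{sec:versus} contains the lower bounds. Appendix \ref{app:signs} determines the exact rate for losses with independent random signs.

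\section{Preliminaries}\label{sec:prelim}
\paragraph{Homogeneous cones.} Cones are closed, convex and pointed, have nonempty interior, and lie in finite-dimensional real spaces. The dual of a homogeneous cone is homogeneous and has the same rank \cite{vinberg}. A cone of rank one is a ray, so we assume $r\ge2$ and write
\[
J=\lceil\log_2r\rceil .
\]

Fix positive integers $n_1,\dots,n_r$ with sum $N$, and subspaces $\cV_{jk}\subseteq\R^{n_j\times n_k}$ for $j<k$. We require, for all $j<k<l$ in the first two conditions and all $j<k$ in the third:
\begin{itemize}
\item[(V1)] if $A\in\cV_{jk}$ and $B\in\cV_{kl}$, then $AB\in\cV_{jl}$;
\item[(V2)] if $A\in\cV_{jk}$ and $B\in\cV_{jl}$, then $A^\top B\in\cV_{kl}$;
\item[(V3)] if $A\in\cV_{jk}$, then $A^\top A$ is a multiple of $I_{n_k}$.
\end{itemize}
Let $\cA$ be the space of block upper triangular $N\times N$ matrices whose diagonal blocks are multiples of the identity and whose $(j,k)$ block lies in $\cV_{jk}$ for $j<k$. Let $\cS=\{a+a^\top:a\in\cA\}$. For $m\in\cS$ we denote by $m^\triangle$ the unique $a\in\cA$ with $a+a^\top=m$. The only structure theory we need is the following theorem, which we state with the blocks transposed relative to the original.

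\begin{theorem}[Ishi \cite{ishi}]\label{thm:ishi}
Under (V1)--(V3), the positive semidefinite matrices in $\cS$ form a homogeneous cone of rank $r$. Every homogeneous cone of rank $r$ is linearly isomorphic to a cone of this form.
\end{theorem}

We apply this to $\cc^*$. By homogeneity we can choose the isomorphism so that $e$ becomes the $N\times N$ identity matrix, and from now on $e$ denotes that matrix. Then $\cc$ lies in the dual space $\cS^*$. The admissible losses are the $m\in\cS$ with operator norm $\norm m\le1$, and conic duality gives
\begin{equation}\label{eq:lmin}
\min_{u\in\U}\la m,u\ra=\max\{\lambda:m-\lambda e\succeq0\}=\lambda_{\min}(m).
\end{equation}

\paragraph{The triangular algebra.} Let $e_k\in\cA$ be the orthogonal projector onto the $k$-th block of coordinates. For any $N\times N$ matrix $x$ put
\[
\psi_k(x)=\frac{\tr(e_kxe_k)}{n_k},\qquad \psi(x)=\sum_{k=1}^r\psi_k(x),\qquad\norm x_2=\psi(x^\top x)^{1/2}.
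\]
The functional $\psi$ is nonnegative on positive semidefinite matrices, and $\psi(e)=r$. The norm $\norm\cdot_2$ is Euclidean, and $\norm{e_k}_2=1$.

\begin{lemma}\label{lem:algebra}
Let $a,b\in\cA$ and $m\in\cS$.
\begin{enumerate}[(i)]
\item We have $ab\in\cA$, and $a^{-1}\in\cA$ if $a$ is invertible.
\item We have $a^\top a\in\cS$, and $e_ja^\top be_k\in\cA$ whenever $j<k$.
\item We have $\norm a\le\norm a_2\le\sqrt r\,\norm a$, and $\norm{xa}_2\le\norm x\norm a_2$ for every matrix $x$.
\item We have $\norm{m^\triangle}\le(J+\frac12)\norm m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Closure under products is (V1), and the inverse of a matrix is a polynomial in that matrix.

(ii) For $j<k$ the $(j,k)$ block of $a^\top b$ is $\sum_{i\le j}a_{ij}^\top b_{ik}$, which lies in $\cV_{jk}$ by (V2). The diagonal blocks of $a^\top a$ are scalar by (V3).

(iii) By (ii), $(ae_k)^\top(ae_k)=\norm{ae_k}_2^2\,e_k$, so $\norm{ae_k}=\norm{ae_k}_2$. Since $aa^\top=\sum_k(ae_k)(ae_k)^\top$, we get $\norm a^2\le\sum_k\norm{ae_k}_2^2=\norm a_2^2$. The other two inequalities follow by applying $\psi$ to $a^\top a\preceq\norm a^2e$ and to $a^\top x^\top xa\preceq\norm x^2a^\top a$.

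(iv) This is the usual bound for triangular truncation \cite{kp}. Sort the pairs $j<k$ into $J$ classes according to the size of the smallest dyadic subinterval of $\{1,\dots,2^J\}$ containing both. The blocks in one class form submatrices of $m$ with disjoint rows and disjoint columns, so together they have norm at most $\norm m$. The diagonal contributes at most $\norm m/2$.
\end{proof}

\paragraph{An explicit example: Tree cones.} Fix $d\ge1$, let $n_k=d^{r-k}$, and let
\[
\cV_{jk}=\{v\otimes I_{n_k}:v\in\R^{d^{k-j}}\}.
\]
Condition (V1) holds by taking tensor products of vectors, and (V2) and (V3) hold by contracting them. An element of $\cS$ is a matrix $M_r$ built from a scalar $M_1$ by the recursion
\begin{equation}\label{eq:tree}
M_k=\begin{pmatrix}M_{k-1}\otimes I_d&v_k\\ v_k^\top&\mu_k\end{pmatrix},
\end{equation}
with arbitrary vectors $v_k$ and scalars $\mu_k$. Its rows are indexed by the nodes of a $d$-ary tree. We call the resulting homogeneous cone $\cC_{r,d}$. It is the positive semidefinite cone when $d=1$ and a second-order cone when $r=2$. In general its dimension is at least $d^{r-1}$.

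This example shows where the standard analysis stops. The matrix trace gives $\tr(e)=N$, which is too large. The functional $\psi$ has the right normalization but is not a trace: for $r=2$ and $a$ consisting of a single off-diagonal unit vector, $\psi(a^\top a)=1$ while $\psi(aa^\top)=1/d$. Moreover, $\cS$ is not closed under matrix squares or exponentials.

\section{Online homogeneous-cone optimization}\label{sec:ohco}
Consider sequences $a_1,\dots,a_T\in\cA$ with $\norm{a_t}\le1$. An object indexed by $t$ is \emph{predictable} if it is a function of $a_1,\dots,a_{t-1}$. For real functions $f,g$ of the whole sequence, we write
\[
f\ple g
\]
if there are predictable linear functionals $\ell_t:\cA\to\R$ such that $f\le g+\sum_t\ell_t(a_t)$ for every sequence. This is a deterministic substitute for an inequality between expectations. We use three rules.
\begin{itemize}
\item[(R1)] The relation $\ple$ is implied by $\le$ and is transitive. Such relations can be added, and multiplied by nonnegative constants.
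\item[(R2)] If $\Lambda_t$ are predictable linear maps from $\cA$ to a Euclidean space, then
\[
\norm[\Big]{\sum_t\Lambda_t(a_t)}_2^2\ple\sum_t\norm{\Lambda_t(a_t)}_2^2 .
\]
Indeed, expand the square and take $\ell_t(a)=2\la\sum_{s<t}\Lambda_s(a_s),\Lambda_t(a)\ra$.
\item[(R3)] If $c>0$ is a constant and $f^2\ple c^2$, then $f\ple c$. This holds because $f\le f^2/(2c)+c/2$.
\end{itemize}

Call a horizon \emph{regular} if it has the form $T=2^n\tau$, where either $\tau=1$ and $n\le5J$, or $n=5J$ and $\tau$ is any positive integer. Every horizon can be made regular by at most doubling it. For regular $T$ we prove in Theorem \ref{thm:pathwise} that
\begin{equation}\label{eq:pathwise}
\norm[\Big]{\sum_{t=1}^Ta_t}\le20J^{5/2}\sqrt T+\sum_{t=1}^T\ell_t(a_t).
\end{equation}
The proof uses only the rules above. Hence each $\ell_t$ is an explicit combination, with constant coefficients, of functionals of the kind written in (R2). These functionals define the algorithm.

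\begin{mdframed}
{\bf Triangular Filter Cascade (TFC).} For $t=1,\dots,T$:
\begin{enumerate}
\item Compute the functional $\ell_t$ of \eqref{eq:pathwise} from $a_1,\dots,a_{t-1}$. Define $w_t\in\cS^*$ by $\la m,w_t\ra=-2\ell_t(m^\triangle)$.
\item Find a saddle point $(p_t,g_t)$ of
$\displaystyle\min_{p\in\U}\ \max_{g\in\cS,\,\norm g\le1}\la g,w_t-p\ra$, and play $p_t$.
\item Receive $m_t$ and set $a_t=(m_t+g_t)^\triangle/(2J+1)$.
\end{enumerate}
\end{mdframed}

\medskip
{\bf Main theorem:} Let $\cc$ be a homogeneous cone of rank $r\ge2$ and let $e\in\mathrm{int}(\cc^*)$.
\begin{itemize}
\item[$(i)$] For every $T$ and every loss sequence with $e\pm m_t\in\cc^*$, the iterates of TFC satisfy
\[
\sum_{t=1}^T\la m_t,p_t-u\ra\le170\,\lceil\log_2r\rceil^{7/2}\sqrt T\qquad\text{for all }u\in\U .
\]
\item[$(ii)$] For $T\ge\log_2r$, every algorithm has worst-case regret at least $\frac12\sqrt{T\lfloor\log_2r\rfloor}$.
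\item[$(iii)$] Homogeneity cannot be replaced by self-duality. For every $d$, some self-dual cone in $\R^{d+2}$ has a compact slice on which every algorithm has worst-case regret at least $\frac14\sqrt{dT}$ for $T\ge d$.
\end{itemize}

Part $(i)$ is Theorem \ref{thm:regret}, and parts $(ii)$ and $(iii)$ are Theorem \ref{thm:lower}.

\section{A cascade of triangular filters}\label{sec:filters}
A \emph{filter} is a matrix $L\in\cA$ with $\norm L\le1$ whose diagonal entries lie in $[0,1]$. Its \emph{defect} is
\[
\delta(L)=\psi(e-L)=\sum_{k=1}^r(1-L_k),
\]
where $L_k$ is the scalar in the $k$-th diagonal block.

\begin{lemma}\label{lem:defect}
If $L$ and $L'$ are filters, then so is $LL'$, and
\[
\delta(L)\le\delta(LL')\le\delta(L)+\delta(L'),\qquad\norm{e-L}_2^2\le2\delta(L).
\]
\end{lemma}
\begin{proof}
Diagonal entries of triangular matrices multiply, and $1-x\le1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$. For the last claim, $L^\top L\preceq e$ gives
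\[
\norm{e-L}_2^2=\psi(e-L-L^\top+L^\top L)\le\psi(2e-L-L^\top)=2\delta(L).\qedhere
\]
\end{proof}

The next lemma is where the structure of the cone is used most directly. Given a matrix $s$, it produces a filter that makes any later matrix almost orthogonal to $s$. The coefficients of $ss^\top$ and $bb^\top$ on the right are exactly one, so the inequality can be iterated.

\begin{lemma}\label{lem:pyth}
For $s\in\cA$ and $\theta>0$, the matrix
\[
L(s,\theta)=\Big(e+\frac{(s^\top s)^\triangle}{\theta}\Big)^{-1}
\]
is a filter with defect at most $\norm s_2^2/(2\theta)$. Writing $L=L(s,\theta)$, we have for every $b\in\cA$
\[
(s+bL)(s+bL)^\top\preceq ss^\top+bb^\top+\theta e .
\]
\end{lemma}
\begin{proof}
Let $Q=s^\top s/\theta$, which lies in $\cS$ by Lemma \ref{lem:algebra}(ii), and let $G=Q^\triangle$. The diagonal entries of $G$ are $\psi_k(Q)/2\ge0$. So $e+G$ is invertible, $L\in\cA$, the diagonal entries of $L$ lie in $(0,1]$, and $\delta(L)\le\psi(Q)/2$. Since $(e+G)(e+G)^\top=e+Q+GG^\top\succeq e+Q$, we have
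\begin{equation}\label{eq:LQL}
L(e+Q)L^\top\preceq e .
\end{equation}
In particular $\norm L\le1$. Now let $y=bLs^\top$. From $(y-\theta e)(y-\theta e)^\top\succeq0$ we get
\[
y+y^\top\preceq\theta e+yy^\top/\theta=\theta e+bLQL^\top b^\top .
\]
Therefore
\[
(s+bL)(s+bL)^\top=ss^\top+bLL^\top b^\top+y+y^\top\preceq ss^\top+bL(e+Q)L^\top b^\top+\theta e,
\]
and \eqref{eq:LQL} finishes the proof.
\end{proof}

We shall split a loss $b$ as $bF+b(e-F)$, where $F$ is a product of filters, and then split the second part again. The norm of $e-F$ can be close to $2$, which would cost a factor $2^J$ over $J$ splittings. Averaging the powers of $F$ removes this loss.

\begin{lemma}\label{lem:average}
Let $F$ be a filter, let $0<\varepsilon\le1$, and put $X=\varepsilon(e-(1-\varepsilon)F)^{-1}$. Then $X$ is a filter, and
\[
\norm{e-XF}\le\frac1{1-\varepsilon/2},\qquad\delta(XF)\le\frac{\delta(F)}\varepsilon .
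\]
\end{lemma}
\begin{proof}
The matrix $X=\sum_{i\ge0}\varepsilon(1-\varepsilon)^iF^i$ is an average of filters, hence a filter. We have $e-XF=(e-F)(e-(1-\varepsilon)F)^{-1}$. Its $k$-th diagonal entry is $(1-F_k)/(1-(1-\varepsilon)F_k)\le(1-F_k)/\varepsilon$, which bounds the defect. For the norm, write
\[
e-(1-\varepsilon)F=(1-\tfrac\varepsilon2)(e-F)+\tfrac\varepsilon2(e+F).
\]
For $v\in\R^N$, the vectors $(e-F)v$ and $(e+F)v$ have inner product $|v|^2-|Fv|^2\ge0$. Hence $|(e-(1-\varepsilon)F)v|\ge(1-\frac\varepsilon2)|(e-F)v|$.
\end{proof}

Let $T=2^n\tau$ be regular. Divide the rounds into $2^n$ consecutive \emph{epochs} of length $\tau$, and view these as the leaves of a complete binary tree of \emph{dyadic intervals}. An interval $I$ that is not an epoch has an earlier half $I^-$ and a later half $I^+$. We write $|I|$ for the number of rounds in $I$. Below, $B$ ranges over the epochs and $I$ over the other dyadic intervals. Put
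\begin{equation}\label{eq:V}
A_B=\sum_{t\in B}a_t,\qquad V=\sum_BA_BA_B^\top .
\end{equation}

One layer of the cascade takes as input a sequence $b_t=a_tW_t$. Here $W_t\in\cA$ is predictable, is constant on each epoch, and satisfies $\norm{W_t}\le2$.

\begin{mdframed}
{\bf One layer}, with $\varepsilon=1/J$ and $\kappa=120J^2$.\\[1mm]
Before epoch $B$, let $I_1\subset\dots\subset I_q$ be the dyadic intervals whose later half contains $B$, and set
\[
F_B=L_{I_1}L_{I_2}\cdots L_{I_q},\qquad X_B=\varepsilon(e-(1-\varepsilon)F_B)^{-1},\qquad Z_B=e-X_BF_B .
\]
When an epoch $B$ ends, set $S_B=\big(\sum_{t\in B}b_t\big)X_B$.\\[1mm]
When $I^-$ ends, set $L_I=L(S_{I^-},\kappa|I^-|)$.\\[1mm]
When $I$ ends, set $S_I=S_{I^-}+S_{I^+}L_I$.
\end{mdframed}

An empty product equals $e$. For $t\in B$ we write $F_t,X_t,Z_t$ for $F_B,X_B,Z_B$. These matrices are determined before $B$ begins, so they are predictable and constant on epochs.

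\begin{lemma}\label{lem:layer}
Let $S=S_{\{1,\dots,T\}}$. Then $\sum_tb_t=S+\sum_tb_tZ_t$, and:
\begin{enumerate}[(i)]
\item $\norm{Z_t}\le(1-\frac1{2J})^{-1}$ for every $t$;
\item $\norm S^2\le4\norm V+300J^3T$;
\item $\sum_t\norm{b_tZ_t}_2^2\ple\frac12\sum_t\norm{b_t}_2^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a dyadic interval $H$ and a round $t\in H$, let $Y_{t,H}=X_tL_{I_1}\cdots L_{I_i}$, where $I_1,\dots,I_i$ are those intervals in the definition of $F_t$ that are contained in $H$. This is a predictable filter. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
S_H=\sum_{t\in H}b_tY_{t,H}.
\end{equation}
In particular $S=\sum_tb_tX_tF_t=\sum_tb_t(e-Z_t)$. Part (i) is Lemma \ref{lem:average}.

For (ii), apply Lemma \ref{lem:pyth} at every internal node of the tree:
\[
SS^\top\preceq\sum_BS_BS_B^\top+\kappa\sum_I|I^-|\,e .
\]
Here $S_B=A_BW_tX_t$ for $t\in B$, so $S_BS_B^\top\preceq4A_BA_B^\top$. Also $\kappa\sum_I|I^-|=\kappa nT/2\le300J^3T$.

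For (iii), let $d_t=\delta(X_tF_t)$ and $D=8\sum_td_t$. The matrix $X_tF_t$ is the product of $Y_{t,H}$ and another filter. So Lemmas \ref{lem:algebra}(iii) and \ref{lem:defect}, with $\norm{b_t}\le2$, give
\begin{equation}\label{eq:small}
\norm{b_t(e-Y_{t,H})}_2^2\le8\delta(Y_{t,H})\le8d_t .
\end{equation}
Taking $H=\{1,\dots,T\}$ shows that $\sum_t\norm{b_tZ_t}_2^2\le D$. We bound $D$ in three steps:
\[
D\overset{S1}{\le}\frac1{30J}\sum_I\norm{S_{I^-}}_2^2
\overset{S2}{\ple}\frac1{30J}\sum_I\sum_{t\in I^-}\norm{b_tY_{t,I^-}}_2^2
\overset{S3}{\le}\frac13\Big(\sum_t\norm{b_t}_2^2+D\Big).
\]

\noindent{\bf S1:} By Lemmas \ref{lem:average}, \ref{lem:defect} and \ref{lem:pyth},
\[
d_t\le J\delta(F_t)\le J\sum_{I:\,t\in I^+}\frac{\norm{S_{I^-}}_2^2}{2\kappa|I^-|}.
\]
Each $I$ occurs for $|I^+|=|I^-|$ values of $t$, and $8J/(2\kappa)=1/(30J)$.

\smallskip
\noindent{\bf S2:} Apply (R2) to \eqref{eq:unroll}, with $\Lambda_t(a)=aW_tY_{t,I^-}$ for $t\in I^-$ and $\Lambda_t=0$ otherwise.

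\smallskip
\noindent{\bf S3:} By \eqref{eq:small}, $\norm{b_tY_{t,I^-}}_2^2\le2\norm{b_t}_2^2+16d_t$. Each round lies in at most $n\le5J$ of the intervals $I^-$.

\smallskip
Subtracting $D/3$ from both sides gives $D\ple\frac12\sum_t\norm{b_t}_2^2$.
\end{proof}

\section{TFC has vanishing regret}\label{sec:regret}

\begin{theorem}\label{thm:regret}
Let $\cc$ be a homogeneous cone of rank $r\ge2$, and let $e\pm m_t\in\cc^*$ for $t=1,\dots,T$. Run TFC with the smallest regular horizon that is at least $T$. Then for all $u\in\U$,
\[
\sum_{t=1}^T\la m_t,p_t-u\ra\le170J^{7/2}\sqrt T .
\]
\end{theorem}

We note some standard consequences first (see \cite{cbl} for the reductions). The same bound holds for convex losses whose subgradients are admissible, and the doubling trick removes the need to know $T$. In a zero-sum game between two slices of homogeneous cones of rank at most $r$, with bilinear payoff in $[-1,1]$, the averaged iterates form an $\epsilon$-equilibrium after $O(\epsilon^{-2}\log^7r)$ rounds.

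The theorem also gives a matrix Azuma inequality with no dimension factor. Let $m_t\in\cS$ be martingale differences with $\norm{m_t}\le1$. Run TFC on the losses $-m_t$, always choosing the saddle point of least Euclidean norm, and apply the scalar Azuma inequality to $\sum_t\la m_t,p_t\ra$. For every $s>0$ this yields
\[
\Pr\Big[\lambda_{\max}\Big(\sum_{t=1}^Tm_t\Big)\ge(170J^{7/2}+s)\sqrt T\Big]\le\exp(-s^2/2).
\]

The proof needs one more estimate, on the matrix $V$ of \eqref{eq:V}. It allows the tree of intervals to have depth $O(\log r)$ however large $T$ is. The argument is one of almost orthogonality, in the manner of Cotlar and Stein.

\begin{lemma}\label{lem:epochs}
For regular $T$ we have $\norm V\ple10T$.
\end{lemma}
\begin{proof}
If $\tau=1$ then $\norm V\le T$. Otherwise there are $R^5$ epochs, where $R=2^J\ge r$. Group them into $R$ consecutive \emph{periods} $P_1,\dots,P_R$, each of length $P=T/R=R^4\tau$. Let $s_t$ be the sum of the $a_{t'}$ over the rounds $t'<t$ in the epoch of $t$. Since $\norm{a_{t'}e_k}_2\le1$, rule (R2) gives, for all $i$ and $k$,
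\begin{equation}\label{eq:partial}
\sum_{t\in P_i}\norm{s_te_k}_2^2\ple\frac{P\tau}2 .
\end{equation}
We have $V=\sum_ta_ta_t^\top+\sum_{i,k}D_{ik}$, where
\[
D_{ik}=\sum_{B\subseteq P_i}A_Be_kA_B^\top-\sum_{t\in P_i}a_te_ka_t^\top
=\sum_{t\in P_i}\big(s_te_ka_t^\top+a_te_ks_t^\top\big).
\]

\emph{Single terms.} Let $C_{ik}$ be the list consisting of the matrices $A_Be_k$ for $B\subseteq P_i$ and $a_te_k$ for $t\in P_i$. Then $D_{ik}=\sum_{c\in C_{ik}}\pm cc^\top$. Put $\nu_{ik}=\sum_{c\in C_{ik}}\norm c_2^2$. Expanding the squares gives
\[
\norm{D_{ik}}\le\nu_{ik}\le2P+\mu_{ik},\qquad\text{where }\mu_{ik}=2\sum_{t\in P_i}\psi(e_ks_t^\top a_te_k).
\]
By (R2), the Cauchy--Schwarz inequality and \eqref{eq:partial}, we have $\mu_{ik}^2\ple2P\tau$.

\emph{Products.} Let $\alpha=(i,j)$ and $\beta=(i',k)$ with $i>i'$ and $j<k$. Define
\[
\eta_{\alpha\beta}=\eta_{\beta\alpha}=\frac1{\nu_\beta}\sum_{c\in C_\beta}\norm{D_\alpha c}_2^2,
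\qquad
\Lambda_t(a)=\Big(\frac{(s_te_ja^\top+ae_js_t^\top)c}{\sqrt{\nu_\beta}}\Big)_{c\in C_\beta}\quad(t\in P_i),
\]
where both are zero if $\nu_\beta=0$. The maps $\Lambda_t$ are predictable because $i>i'$. They satisfy $\eta_{\alpha\beta}=\norm{\sum_{t\in P_i}\Lambda_t(a_t)}_2^2$, and $\norm{\Lambda_t(a_t)}_2\le2\norm{s_te_j}_2$ by Lemma \ref{lem:algebra}(iii). So (R2) and \eqref{eq:partial} give $\eta_{\alpha\beta}\ple2P\tau$.

Each $c\in C_\beta$ satisfies $c=ce_k$. Because $j<k$, Lemma \ref{lem:algebra}(i) and (ii) show that $D_\alpha c\in\cA$, and therefore $\norm{D_\alpha c}\le\norm{D_\alpha c}_2$. It follows that
\begin{equation}\label{eq:product}
2\norm{D_\beta D_\alpha}=2\norm{D_\alpha D_\beta}\le2\sum_{c\in C_\beta}\norm{D_\alpha c}_2\norm c_2\le2\nu_\beta\sqrt{\eta_{\alpha\beta}}\le\frac{\nu_\beta^2}{R^2}+R^2\eta_{\alpha\beta}.
\end{equation}

\emph{Antidiagonals.} Let $\Gamma$ be the set of pairs $(i,k)$ with a given value of $i+k$. It has at most $R$ elements, and \eqref{eq:product} applies to any two distinct ones. Let $\nu=\max_{\alpha\in\Gamma}\nu_\alpha$. Then
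\[
\nu^2\le8P^2+2\sum_{\alpha\in\Gamma}\mu_\alpha^2\ple8P^2+4RP\tau\le9P^2 .
\]
The matrices $D_\alpha$ are symmetric, so $\sum_{\alpha\in\Gamma}D_\alpha^2$ has the same norm as the block matrix $(D_\alpha D_\beta)_{\alpha,\beta\in\Gamma}$. That norm is at most $\nu^2+\sum_{\alpha\ne\beta}\norm{D_\alpha D_\beta}$, where the sum is over ordered pairs in $\Gamma$. Hence
\[
\norm[\Big]{\sum_{\alpha\in\Gamma}D_\alpha}^2\le\nu^2+2\sum_{\alpha\ne\beta}\norm{D_\alpha D_\beta}\le2\nu^2+R^2\sum_{\alpha\ne\beta}\eta_{\alpha\beta}\ple18P^2+2R^4P\tau=20P^2 .
\]
By (R3), $\norm{\sum_{\alpha\in\Gamma}D_\alpha}\ple\frac92P$. There are at most $2R$ antidiagonals, so $\norm V\ple T+9RP=10T$.
\end{proof}

\begin{theorem}\label{thm:pathwise}
For regular $T$ we have $\norm{\sum_ta_t}\ple20J^{5/2}\sqrt T$.
\end{theorem}
\begin{proof}
We stack $J$ layers. Let $W_t^{(0)}=e$. For $j=0,\dots,J-1$, run a layer on $b_t^{(j)}=a_tW_t^{(j)}$, call its outputs $S^{(j)}$ and $Z_t^{(j)}$, and put $W_t^{(j+1)}=W_t^{(j)}Z_t^{(j)}$. Each $W_t^{(j)}$ is predictable and constant on epochs. By Lemma \ref{lem:layer}(i) and Bernoulli's inequality its norm is at most $(1-\frac1{2J})^{-J}\le2$, so every layer receives a valid input. With $b_t^{(J)}=a_tW_t^{(J)}$ we obtain
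\[
\sum_ta_t=\sum_{j=0}^{J-1}S^{(j)}+\sum_tb_t^{(J)}.
\]
Lemmas \ref{lem:layer}(ii) and \ref{lem:epochs} give $\norm{S^{(j)}}^2\ple340J^3T$, so $\norm{S^{(j)}}\ple19J^{3/2}\sqrt T$ by (R3). For the last term, Lemma \ref{lem:algebra}(iii), rule (R2) and $J$ applications of Lemma \ref{lem:layer}(iii) give
\[
\norm[\Big]{\sum_tb_t^{(J)}}^2\le\norm[\Big]{\sum_tb_t^{(J)}}_2^2\ple\sum_t\norm{b_t^{(J)}}_2^2\ple2^{-J}\sum_t\norm{a_t}_2^2\le2^{-J}rT\le T .
\]
Applying (R3) once more and adding, we get $\norm{\sum_ta_t}\ple(19J^{5/2}+1)\sqrt T$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:regret}.} Suppose first that $T$ is regular. The saddle point in step 2 exists because the objective is affine in each variable and both sets are compact and convex. By Lemma \ref{lem:algebra}(iv), the matrices in step 3 satisfy $\norm{a_t}\le1$.

Fix $u\in\U$. The saddle-point inequalities give $\la-m_t,w_t-p_t\ra\le\la g_t,w_t-p_t\ra\le\la g_t,w_t-u\ra$. Therefore
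\[
\la m_t,p_t-u\ra=\la m_t,w_t-u\ra+\la-m_t,w_t-p_t\ra\le\la m_t+g_t,w_t-u\ra .
\]
By construction, $m_t+g_t=(2J+1)(a_t+a_t^\top)$ and $\la m_t+g_t,w_t\ra=-2(2J+1)\ell_t(a_t)$. Summing over $t$ and using \eqref{eq:lmin} and \eqref{eq:pathwise}, we get
\[
\sum_t\la m_t,p_t-u\ra\le2(2J+1)\Big(\norm[\Big]{\sum_ta_t}-\sum_t\ell_t(a_t)\Big)\le120J^{7/2}\sqrt T .
\]
For general $T$, append zero losses up to the next regular horizon, which is at most $2T$. The claim follows since $120\sqrt2<170$.\qed

\paragraph{Remark on the per-iteration complexity of TFC.} The functional $\ell_t$ is computed with a number of arithmetic operations polynomial in $N$ and $T$, using matrix products and triangular inverses. The set $\U$ is the image of the $N\times N$ density matrices under restriction to $\cS$, so step 2 is a semidefinite program of order $O(N)$. Unlike SCMWU, therefore, TFC is not projection-free.

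\section{Homogeneous cones vs symmetric and self-dual cones}\label{sec:versus}
Suppose that $\cc^*$ is the preimage of a symmetric cone of rank $\rho$ under a linear map. Then SCMWU can be run on that cone, with regret bound $2\sqrt{T\ln\rho}$. For tree cones, this route never gives a bound better than order $\sqrt{rT}$.

\begin{theorem}\label{thm:embedding}
Let $d\ge2$. If $\cC_{r,d}=\Phi^{-1}(\mathcal L)$ for a linear map $\Phi$ on $\cS$ and a symmetric cone $\mathcal L$ of rank $\rho$, then $\rho\ge2^{r-1}$.
\end{theorem}
\begin{proof}
A face of $\mathcal L$ is a symmetric cone, in its span, of rank at most $\rho$. Passing to the smallest face containing $\Phi(\cC_{r,d})$, we may assume that $\Phi(e)$ is interior to $\mathcal L$. Let $f(m)$ be the Jordan determinant of $\Phi(m)$. This is a homogeneous polynomial of degree at most $\rho$ that vanishes on the boundary of $\cC_{r,d}$, and $f(e)\ne0$.

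Write $m\in\cS$ as $(M,v,\mu)$, where $M=M_{r-1}\otimes I_d$ is the upper left block in \eqref{eq:tree}. If $M\succ0$, then $(M,v,v^\top M^{-1}v)$ is a boundary point. So the rational function $f(M,v,v^\top M^{-1}v)$ vanishes on an open set, and hence identically. Thus $f(m)=0$ whenever $m$ is singular and $M$ is invertible. Consequently, every eigenvalue of $M_r$ that is not an eigenvalue of $M_{r-1}$ is a root of the nonzero polynomial $\lambda\mapsto f(\lambda e-M_r)$.

In \eqref{eq:tree}, choose $v_k$ to have a nonzero component in every eigenspace of $M_{k-1}\otimes I_d$. Let $z_k$ be the number of distinct eigenvalues of $M_k$. The equation
\[
\lambda-\mu_k=v_k^\top(\lambda I-M_{k-1}\otimes I_d)^{-1}v_k
\]
has one root in each of the $z_{k-1}+1$ intervals cut out by its poles, and these roots are new eigenvalues of $M_k$. The old eigenvalues persist, because their eigenspaces have dimension at least $d\ge2$. Hence $z_k=2z_{k-1}+1=2^k-1$, and the last step creates $2^{r-1}$ new eigenvalues.
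\end{proof}

\begin{theorem}\label{thm:lower}
Parts $(ii)$ and $(iii)$ of the main theorem hold.
\end{theorem}
\begin{proof}
Both parts use the classical random-sign adversary \cite{cbl}. Suppose there are admissible losses $h_1,\dots,h_d$, points $u_\sigma\in\U$ for $\sigma\in\{\pm1\}^d$, and $\gamma>0$ such that $\sigma_i\la h_i,u_\sigma\ra\ge\gamma$ for all $i$ and $\sigma$. For $T\ge d$, present each $h_i$ in $\lfloor T/d\rfloor$ rounds with independent uniform signs, and use the zero loss in the remaining rounds. The learner's expected loss is zero. Choosing $\sigma_i$ opposite to the sum of the signs of $h_i$, Khintchine's inequality shows that the expected regret is at least
\[
\gamma d\sqrt{\lfloor T/d\rfloor/2}\ \ge\ \frac\gamma2\sqrt{dT}.
\]

For part $(ii)$, let $d=\lfloor\log_2r\rfloor$ and label $2^d$ of the diagonal blocks by the sign vectors. Let $h_i=\sum_\sigma\sigma_ie_\sigma$, and let $u_\sigma$ be the restriction of $\psi_\sigma$ to $\cS$. Then $\gamma=1$.

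For part $(iii)$, let $\xi_1,\dots,\xi_d$ be the standard basis of $\R^d$. In $\R\times\R^d\times\R$ put
\[
x_\sigma=(1,\sigma/\sqrt d,0),\qquad y=(1,0,\sqrt d),\qquad h_i=(0,\sqrt d\,\xi_i,0).
\]
The vectors $x_\sigma$ and $y\pm h_i$ have pairwise nonnegative inner products. As in \cite{bf}, extend them by Zorn's lemma to a maximal set $\cc$ with this property. Then $\cc\subseteq\cc^*$, and maximality gives $\cc^*\subseteq\cc$. So $\cc$ is a self-dual cone.

Take $z\in\mathrm{int}(\cc)$ with $\la z,x_\sigma\ra\le1$ for all $\sigma$, and define the slice by $e=y+z\in\mathrm{int}(\cc)$. Then $e\pm h_i\in\cc$, so the losses $h_i$ are admissible. Since $1\le\la e,x_\sigma\ra\le2$ and $\la h_i,x_\sigma\ra=\sigma_i$, the points $u_\sigma=x_\sigma/\la e,x_\sigma\ra$ give $\gamma=1/2$.
\end{proof}

\section{Concluding Remarks}
Of the two axioms that define a symmetric cone, homogeneity is the one that makes online learning easy. It guarantees a regret that is independent of the dimension and polylogarithmic in the rank, while self-duality alone allows a regret as large as that of the cube.

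Two questions remain open. The first is the power of the logarithm, which we have placed between $1/2$ and $7/2$. We conjecture that $1/2$ is correct for every homogeneous cone, and Appendix \ref{app:signs} proves the corresponding statement for fixed losses with independent signs. The second is whether the semidefinite program in each round of TFC can be avoided. That would open the way to primal-dual methods like those of \cite{ak,zvtl} for optimization over homogeneous cones.

\appendix
\section{The exact rate for independent signs}\label{app:signs}
When the losses are fixed in advance and only their signs are random, the moment method gives the same order as for symmetric cones. The losses used for part $(ii)$ in the proof of Theorem \ref{thm:lower} show that the following bound is sharp up to a constant when $T\ge\log_2r$.

\begin{theorem}
Let $m_1,\dots,m_T\in\cS$ be fixed with $\norm{m_t}\le1$, and let $\sigma_t$ be independent uniform signs. Then $\E\norm{\sum_t\sigma_tm_t}\le5\sqrt{JT}$.
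\end{theorem}
\begin{proof}
For $m\in\cS$ let $m_{(k)}$ be the principal submatrix on the first $k$ blocks. We first show that for every integer $q\ge1$,
\begin{equation}\label{eq:moment}
\norm m^{2q}\le4(2q+1)\sum_{k=1}^r\psi_k\big(m_{(k)}^{2q}\big).
\end{equation}
After scaling and possibly changing the sign of $m$, we may assume $\norm m=\lambda_{\max}(m)=1$. Put $\lambda_0=-1$ and $\lambda_k=\lambda_{\max}(m_{(k)})$, so that $\lambda_0\le\lambda_1\le\dots\le\lambda_r=1$. Let $\Pi_k$ be the projector onto the top eigenspace of $m_{(k)}$, and let $\Delta_k=\lambda_k-\lambda_{k-1}\le2$. We claim that $\psi_k(\Pi_k)\ge\Delta_k/4$.

This is clear if $k=1$ or $\Delta_k=0$. Otherwise write
\[
m_{(k)}=\begin{pmatrix}m_{(k-1)}&v\\v^\top&\mu I_{n_k}\end{pmatrix},\qquad G=(\lambda_kI-m_{(k-1)})^{-1}.
\]
By (V1) and (V2), the space of block columns $\bigoplus_{j<k}\cV_{jk}$ is invariant under left multiplication by $m_{(k-1)}$, and hence by $G$. By (V3) and polarization, $c^\top c'+c'^\top c$ is scalar for any $c,c'$ in this space. So the symmetric matrices $v^\top Gv$ and $v^\top G^2v$ are scalars, say $g_1$ and $g_2$.

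The matrix $\lambda_kI-m_{(k)}$ is singular and its Schur complement is scalar, so $g_1=\lambda_k-\mu\le2$. Also $g_2\le g_1/\Delta_k$, because $0\prec G\preceq I/\Delta_k$. The $n_k$ columns of $\binom{Gv}{I}$ span the top eigenspace, are orthogonal, and have squared length $1+g_2$. Hence $\psi_k(\Pi_k)=1/(1+g_2)\ge\Delta_k/(\Delta_k+2)\ge\Delta_k/4$, as claimed. Now \eqref{eq:moment} follows from
\[
\sum_k\psi_k\big(m_{(k)}^{2q}\big)\ge\frac14\sum_k\Delta_k\lambda_k^{2q}\ge\frac14\int_0^1x^{2q}\,dx .
\]

Apply \eqref{eq:moment} to $m=\sum_t\sigma_tm_t$ and expand the powers. Each product of the matrices $(m_t)_{(k)}$ has norm at most one, and each product of signs has nonnegative expectation. Therefore
\[
\E\,\psi_k\big(m_{(k)}^{2q}\big)\le\E\Big(\sum_t\sigma_t\Big)^{2q}\le(2q-1)!!\,T^q\le(qT)^q .
\]
Taking $q=J$ gives $\E\norm m\le(4(2J+1)r)^{1/(2J)}\sqrt{JT}\le\sqrt{24JT}$.
\end{proof}

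\end{document}
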